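# The least number of faces of weighted-mean trimmed regions of generic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lower bounds on the number of faces of a weighted-mean trimmed region are derived. They hold for all nonconstant weights and every generic set of $n>d\ge2$ points in $d$-space. Let $\Lambda$ be the sum of $\min(k,n-k)$ over the ranks $k$ at which the weights increase. In fixed dimension, the least number of extreme points, and of facets, has exact order $\Lambda^{d-1}$. The least number of facets is also determined in varying dimension, up to a factor exponential in $d$. Cauchy samples attain these orders in expectation. As a consequence, a weighted-mean trimming that estimates a population ECH (expected convex hull) region of level $\alpha<1$ at rate $n^{-1/2}$, uniformly over distributions on the unit ball, has at least order $n^{5(d-1)/4}$ facets on every generic sample. A trimming is constructed that has this accuracy and, for bounded densities on the ball, this expected size.

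**Keywords:** Central regions, zonoid regions, expected convex hull, $k$-sets, exact computation, lower bounds.

## 1 Introduction

Central regions summarize a multivariate data set by a family of nested convex sets. Dyckerhoff and Mosler (2011) introduced a large class of them, the weighted-mean trimmed (WMT) regions. Given data $x_1,\dots,x_n\in\mathbb R^d$ and weights $0\le w_1\le\dots\le w_n$ with sum one, the region is the polytope
$$\mathrm D_w=\operatorname{conv}\Big\{\sum_{j=1}^n w_jx_{\sigma(j)}\ \Big|\ \sigma\text{ a permutation}\Big\}.$$
For weights that depend suitably on a parameter $\alpha$, these convex bodies are nested, affine equivariant, continuous in the data and in $\alpha$, subadditive, and monotone. These are the postulates **T1** to **T7** of that paper.

The regions can be calculated exactly by listing their facets (Bazovkin and Mosler, 2012), so their size limits the speed of computation. Dyckerhoff and Mosler observe that zonoid regions, which use few distinct weights, tend to have fewer extreme points than their other examples. We ask how far the size can be reduced by choosing the weights, even for the most favorable generic data, and how much accuracy this costs.

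**Definition 1 (Ties, generic data).** *For a unit vector $p$, let $y_{(1)}\le\dots\le y_{(n)}$ be the ordered values of $y_i=p'x_i$. The* tie set *of $p$ is*
$$T(p)=\{k\mid y_{(k)}=y_{(k+1)}\}.$$
*The data are* generic *if $|T(p)|\le d-1$ for every $p$.*

If some $p$ has $d$ ties, a determinant of $d$ differences $x_{\sigma(k+1)}-x_{\sigma(k)}$ vanishes. This determinant is a nonzero polynomial in the data. Hence a sample from any density is almost surely generic.

**Definition 2 (Jumps).** *The* jump set *of the weights is $J=\{k\mid w_k<w_{k+1}\}$. Put*
$$\kappa(k)=\min(k,n-k),\qquad \Lambda=\sum_{k\in J}\kappa(k).$$

We show that $\Lambda^{d-1}$ is the exact order of the least number of faces over generic data, for fixed $d$ and all nonconstant weights (Theorem 1). From this we obtain the least size of a WMT region that estimates a population ECH region with given uniform accuracy (Theorem 2).

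Some special cases are known. For strictly increasing weights, the extreme points correspond to the orderings of the data by linear functionals, which were counted by Cover (1967); see also Padrol and Philippe (2022). Weights with a single jump lead to $k$-sets and $k$-facets. A $k$-facet is an oriented hyperplane through $d$ data points with exactly $k$ points on its positive side. For points in general position in the plane there are at least $2k+3$ of them if $k<(n-2)/2$ (Lovász et al., 2004), and our lower bound for $d=2$ amounts to summing such estimates. In higher dimension, Aichholzer et al. (2009) and King (2011) bound the cumulated number of $j$-facets, $j\le k$, from below. For a single $k$ and fixed $d$, the order $k^{d-1}$ can be extracted from their results by rotating hyperplanes.

When $d\ge3$, a WMT region also has facets at which ties occur in several parallel hyperplanes at once. Bounds on $k$-facets do not count these, although they determine the order of the minimum when there are many jumps. Our main step is to show that every prescribed combination of $d-1$ ties occurs in every generic data set, and to determine how rarely it can occur.

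Overview of the paper: Section 2 describes the facets by their tie sets. The lower bounds are proved in Section 3, and their sharpness in Section 4. Section 5 treats particular weights and data that are merely in general position. Section 6 relates size to statistical accuracy, and Section 7 concludes. An integral-geometric calculation is given in the Appendix.

Some notation: Throughout, $n>d\ge2$, $N=\{1,\dots,n\}$, and $S^{d-1}$ is the unit sphere. Whenever faces are counted, $J$ is assumed to be nonempty. The number of $j$-dimensional faces of $\mathrm D_w$ is $f_j$, $0\le j\le d-1$. The *block* at rank $k$ is $B_k(p)=\{i\mid y_i=y_{(k)}\}$ if $k\in T(p)$, and $B_k(p)=\emptyset$ otherwise. Minkowski addition is written $\oplus$.

## 2 Facets and tie patterns

A *run* of a set of integers is a maximal subset of consecutive integers. A run of length $s$ in $T(p)$ corresponds to a block of $s+1$ data points.

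**Definition 3 (Patterns).** *A* pattern *is a set $T\subset\{1,\dots,n-1\}$ with $d-1$ elements. It is* admissible *if each of its runs meets $J$. The number of $p\in S^{d-1}$ with $T(p)=T$ is denoted by $\nu(T)$. If the runs of $T$ have lengths $s_1,\dots,s_q$, put*
$$\mu(T)=\frac{\prod_{k\in T}\kappa(k)}{s_1!\cdots s_q!},\qquad\text{and let}\qquad M=\sum_{T\text{ admissible}}\mu(T).$$

The following description is essentially known; compare Bazovkin and Mosler (2012) and Padrol and Philippe (2022).

**Proposition 1 (Facets).** *For generic data, $\mathrm D_w$ has dimension $d$, and*
$$f_{d-1}=\sum_{T\text{ admissible}}\nu(T).\tag{1}$$
*Moreover,*
$$f_0/d!\le f_j\le 2^{d!}f_{d-1},\qquad 0\le j\le d-1.\tag{2}$$

Proof: The support function of $\mathrm D_w$ is
$$\sum_{j=1}^n w_jy_{(j)}=w_1\sum_{i=1}^n y_i+\sum_{k\in J}(w_{k+1}-w_k)\sum_{j>k}y_{(j)}.\tag{3}$$
Thus $\mathrm D_w$ is a translate of $\bigoplus_{k\in J}(w_{k+1}-w_k)Z_k$, where $Z_k$ is the convex hull of all sums of $n-k$ data points. Generic data do not lie in a hyperplane, so each $Z_k$ has dimension $d$.

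The face of $Z_k$ with outer normal $p$ is a point if $k\notin T(p)$. Otherwise it is generated by adding, to the sum of the points above $B_k(p)$, any subset of that block of a fixed size between $1$ and $|B_k(p)|-1$. Faces add under $\oplus$. Therefore the affine hull of the face of $\mathrm D_w$ with normal $p$ is a translate of
$$\operatorname{span}\{x_a-x_b\mid a,b\in B_k(p),\ k\in J\}.\tag{4}$$
This description holds for arbitrary data.

Let $\sigma$ sort the $y_i$. For generic data the vectors $x_{\sigma(k+1)}-x_{\sigma(k)}$, $k\in T(p)$, are linearly independent. Otherwise we could enlarge $T(p)$ to a set of $d$ ranks and find a direction orthogonal to all $d$ corresponding differences, and this direction would have at least $d$ ties. So the dimension of (4) is the total length of those runs of $T(p)$ that meet $J$. This proves (1).

Every extreme point of the face is exposed by tie-free directions arbitrarily close to $p$. It is therefore obtained from a permutation that sorts the $y_i$. There are $\prod_i(s_i+1)!\le d!$ such permutations, where the $s_i$ are the run lengths of $T(p)$. Since every extreme point lies in a $j$-face, and every $j$-face in a facet, (2) follows. □

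## 3 Lower bounds

Both lower bounds rest on a classical covering argument.

**Lemma 1.** *If finitely many open sets cover $S^{d-1}$, and each of them lies in an open hemisphere, then some point belongs to at least $d$ of them.*

Proof: Let the sets be $U_i\subset\{p\mid p'c_i>0\}$. Take a subordinate partition of unity $(\varphi_i)$ and put $\psi(p)=\sum_i\varphi_i(p)c_i$. Since $p'\psi(p)>0$, the map $\psi/\|\psi\|$ is homotopic to the identity, and hence onto. If no point belonged to $d$ of the sets, its image would lie in finitely many proper linear subspaces, which is impossible. □

We first apply the lemma to a random family of open sets. Each set of indices is represented by its first element in a random order, as in min-wise hashing (Broder et al., 2000). The subsequent count is in the spirit of Clarkson and Shor (1989).

**Proposition 2 (Every pattern is frequent).** *For generic data and every pattern $T$,*
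$$\nu(T)\ge(2e)^{-(d-1)}\mu(T).$$

Proof: For each $k\in T$ fix a linear order $\prec_k$ on $N$. The midpoint $m_k=(y_{(k)}+y_{(k+1)})/2$ is a continuous function of $p$. For $a,b\in N$, let $U_{k,a,b}$ be the set of directions that satisfy
$$y_a>m_k,\quad y_i<m_k\text{ for all }i\prec_k a,$$
$$y_b<m_k,\quad y_i>m_k\text{ for all }i\prec_k b.$$
This set is open, and its elements satisfy $p'(x_a-x_b)>0$. For fixed $k$ the sets are pairwise disjoint, so no direction belongs to more than $|T|=d-1$ of them. By Lemma 1, some direction $p$ belongs to none.

Consider this $p$ and any $k\in T$. In the order $\prec_k$, let $a$ be the first index with $y_a\ge m_k$, and $b$ the first with $y_b\le m_k$. As $p\notin U_{k,a,b}$, one of $y_a,y_b$ equals $m_k$. This forces $y_{(k)}=y_{(k+1)}$. Hence $T\subset T(p)$, and genericity gives $T(p)=T$. Further, the following statement holds for every $k\in T$:

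$A_k(p)$: The $\prec_k$-first element of $\{i\mid y_i\ge y_{(k)}\}$, or that of $\{i\mid y_i\le y_{(k)}\}$, lies in $B_k(p)$.

Now choose the orders independently and uniformly at random. Fix one of the finitely many directions $p$ with $T(p)=T$. The two index sets in $A_k(p)$ have at least $n-k+1$ and $k+1$ elements. If $k$ lies in a run of length $s$, it follows that
$$P(A_k(p))\le\frac{s+1}{n-k+1}+\frac{s+1}{k+1}\le\frac{2(s+1)}{\kappa(k)}.$$
For fixed $p$, these events are independent. For every choice of the orders, there is a $p$ for which all of them occur. The union bound yields
$$1\le\nu(T)\,\frac{2^{d-1}\prod_{i}(s_i+1)^{s_i}}{\prod_{k\in T}\kappa(k)}.$$
Finally, $(s+1)^s/s!=\prod_{j=1}^s(1+1/j)^j\le e^s$ and $\sum_i s_i=d-1$. □

A polytope may have far fewer extreme points than facets, so these need a separate argument. We use the minimal separator method of Guth (2010) and Papasoglu (2020), in the discrete form given by Avvakumov et al. (2021). The part specific to WMT regions is the hemisphere property (5) below.

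**Proposition 3 (Extreme points).** *Let the data points be pairwise distinct, and put $\omega=\max_p\sum_{k\in J}|B_k(p)|$. If $L\ge0$ is an integer with $(d+1)L\omega<\Lambda$, then*
$$f_0\ge\binom{L+d-1}{d-1}.$$
*In particular, generic data satisfy $f_0\ge(\Lambda/d^4)^{d-1}$.*

Proof: We may assume $L\ge1$. For a direction without ties, let $S_k$ be the set of indices of the $n-k$ largest projections. Let $V$ be the set of all families $v=(S_k^v)_{k\in J}$ that arise in this way. By (3), each family determines an extreme point. Different families give different points, because for a tie-free direction each $S_k$ is the unique $(n-k)$-set with maximal sum of projections. So $f_0\ge|V|$.

Let $C_v$ be the compact set of directions with $y_a\ge y_b$ for all $k\in J$, $a\in S_k^v$, $b\notin S_k^v$. These sets cover the sphere, since the tie-free directions are dense. Make $V$ a graph by joining $u$ and $v$ if $C_u\cap C_v\ne\emptyset$. If $p\in C_u\cap C_v$, then $S_k^u$ and $S_k^v$ differ only within $B_k(p)$.

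Write $V(v,t)$ for the ball of radius $t$ about $v$ in the graph metric. We claim that, for every $v$,
$$\bigcup_{u\in V(v,L-1)}C_u\quad\text{lies in an open hemisphere.}\tag{5}$$
If not, the convex hull of this compact set contains the origin. By Carathéodory's theorem, the origin is then a convex combination of directions $p_i\in C_{u_i}$ with $u_i\in V(v,L-1)$, $i=0,\dots,d$. Join $v$ to each $u_i$ by a shortest path, and choose for each edge a direction common to its two sets. Together with the $p_i$, this gives a set $Q$ of at most $(d+1)L$ directions. Thus
$$\sum_{k\in J}\Big|\bigcup_{p\in Q}B_k(p)\Big|\le(d+1)L\omega<\sum_{k\in J}\kappa(k).$$
For some $k\in J$ the union has fewer than $\kappa(k)$ elements. Choose $a\in S_k^v$ and $b\notin S_k^v$ outside it. Neither index changes sides along the paths, and neither lies in a block $B_k(p_i)$. Hence $p_i'(x_a-x_b)>0$ for all $i$. This contradiction proves (5).

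Call a subset of $V$ *small* if it lies in a ball of radius $L-1$. Put $W_0=V$. For $i=1,\dots,d-1$, choose $W_i\subset W_{i-1}$ of least cardinality such that all components of the graph induced on $W_{i-1}\setminus W_i$ are small.

Suppose that $W_{d-1}$ is empty. For fixed $i$, the unions of the $C_u$ over these components are pairwise disjoint and compact. By (5), they can be enlarged to pairwise disjoint open sets, each inside an open hemisphere. The resulting $d-1$ families cover the sphere, contrary to Lemma 1. So there is some $v\in W_{d-1}$.

Let $0\le t\le L$, and let $\Sigma_t$ be the set of vertices at distance exactly $t$ from $v$. In $W_i$, replace the part $W_i\cap V(v,t)$ by $W_{i-1}\cap\Sigma_t$. Each component of the new complement in $W_{i-1}$ lies either in $V(v,t-1)$ or in a component of $W_{i-1}\setminus W_i$, and is therefore small. Minimality gives
$$|W_{i-1}\cap\Sigma_t|\ge|W_i\cap V(v,t)|.$$
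Summing over $t$, we obtain
$$|W_{i-1}\cap V(v,s)|\ge\sum_{t=0}^s|W_i\cap V(v,t)|,\qquad 0\le s\le L.$$
Since $v\in W_{d-1}$, induction on $i$ shows that $|W_{d-1-i}\cap V(v,s)|\ge\binom{s+i}{i}$. The case $i=d-1$, $s=L$ is the first assertion.

Generic data are pairwise distinct and have $\omega\le d(d-1)$. We may then take $L=\lfloor\Lambda/d^3\rfloor$, which gives $f_0\ge(L+1)^{d-1}/(d-1)!\ge(\Lambda/d^4)^{d-1}$. □

## 4 Random data and sharpness of the bounds

The standard Cauchy distribution on $\mathbb R^d$ has density proportional to $(1+\|x\|^2)^{-(d+1)/2}$. It is the central projection of the uniform distribution on a halfsphere, for which the expected number of facets of the convex hull stays bounded (Bárány et al., 2017). The next proposition shows that it nearly minimizes the frequency of every pattern.

**Proposition 4 (Expected frequencies).** *Let the data be independent and identically distributed, and let $T$ be a pattern.*

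(i) *For the standard Cauchy distribution, $E\,\nu(T)\le2\pi^{d-1}\mu(T)$.*

(ii) *For a bounded density on the unit ball, $E\,\nu(T)\le Cn^{d-1}$, where $C$ depends only on $d$ and the bound on the density.*

The proof is given in the Appendix. Propositions 1 to 4 combine to the main result.

**Theorem 1 (Least number of faces).** *Let $n>d\ge2$ and let the weights be nonconstant. With minima taken over all generic data,*
$$(2e)^{-(d-1)}M\le\min f_{d-1}\le2\pi^{d-1}M.\tag{6}$$
*Further, there are constants $c_d,C_d>0$, depending only on $d$, such that*
$$c_d\Lambda^{d-1}\le\min f_j\le C_d\Lambda^{d-1},\qquad 0\le j\le d-1.\tag{7}$$
*Both upper bounds hold for the expected face numbers of a standard Cauchy sample.*

Proof: A Cauchy sample is almost surely generic. So (6) follows from (1) by summing Propositions 2 and 4(i) over the admissible patterns. The lower bound in (7) follows from Proposition 3 and (2).

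Every element $l$ of an admissible pattern is within distance $d-2$ of some $k\in J$. For given $k$ there are fewer than $2d$ such $l$, and each has $\kappa(l)\le d\,\kappa(k)$. Hence $M\le(2d^2\Lambda)^{d-1}$. Together with (2) and the bound on $Ef_{d-1}$, this gives the upper bound in (7). □

## 5 Special families of regions

In this section $d$ is fixed.

### Zonoid regions

For $1/n\le\alpha\le1-1/n$, the zonoid weights jump at the one or two ranks nearest to $n(1-\alpha)$. Thus the least number of extreme points over generic data has order
$$\big(n\min(\alpha,1-\alpha)\big)^{d-1}.$$

### ECH, CECH* and geometrically trimmed regions

For $0<\alpha<1$, the continuous ECH* (CECH*) weights $(j^{1/\alpha}-(j-1)^{1/\alpha})/n^{1/\alpha}$ increase strictly. So do the geometric weights, which are proportional to $\alpha^{n-j}$. In both cases $\Lambda=\lfloor n^2/4\rfloor$, and (7) returns the classical order $n^{2(d-1)}$. The ECH weights of fixed integer order $k\ge2$ have $J=\{k-1,\dots,n-1\}$ and give the same order.

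Between these families and the zonoid regions lie the weights with $m$ jumps, all in $[\delta n,(1-\delta)n]$ for a fixed $\delta>0$. For them the least number of faces has order $(mn)^{d-1}$, whatever the sizes and the spacing of the jumps.

### Data in general position

Data are in *general position* if no $d+1$ of them lie in a hyperplane. In the plane this weaker condition does not suffice for Theorem 1. The vertices of a regular $n$-gon determine only $n$ slopes, so by (4) all their WMT regions have at most $2n$ edges. For strictly increasing weights, this exception is confined to the plane.

**Proposition 5 (General position).** *Let $d\ge3$ and let the weights be strictly increasing. All data in general position satisfy $f_{d-1}\ge c\,n^{2(d-1)}$, where $c>0$ depends only on $d$.*

Proof: We use the following theorem of Beck (1983). For each $\ell\ge2$ there are $\beta,\gamma>0$ such that any $m$ points in $\mathbb R^\ell$ either include $\beta m$ points on one hyperplane or span at least $\gamma m^\ell$ hyperplanes.

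No four data points are coplanar. So the differences $x_a-x_b$ define $m=\binom n2$ distinct points in projective $(d-1)$-space, and we choose an affine chart that contains them all. Blocks have at most $d$ elements, so at most $n(d-1)/2$ differences are orthogonal to any given $p$. For large $n$ this excludes the first alternative. The differences therefore span at least $\gamma m^{d-1}$ hyperplanes $p^\perp$, and by (4) each such $p$ is a facet normal. The remaining values of $n$ are covered by decreasing $c$. □

## 6 Statistical accuracy and number of faces

Fix $0<\alpha<1$, and put $\beta=1/\alpha$ and $r(t)=t^\beta$. The population ECH region $\mathrm D_\alpha(X)$ of a random vector $X$ has support function
$$h(p)=\int_0^1Q_{p'X}(t)\,dr(t),$$
where $Q$ denotes the quantile function. By the law of large numbers of Dyckerhoff and Mosler (2011), the CECH* regions converge to it. For generic data they have order $n^{2(d-1)}$ facets, but other weights have the same limit. To compare such weights, define
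$$R_n(w)=\sup E\,\delta_H\big(\mathrm D_w(X_1,\dots,X_n),\mathrm D_\alpha(X)\big).$$
Here $\delta_H$ is the Hausdorff distance, the $X_i$ are independent copies of $X$, and the supremum runs over all distributions on the closed unit ball.

**Theorem 2 (Accuracy and size).** *There are constants $c,C>0$ and $0<\varepsilon_0\le1/4$, depending only on $d$ and $\alpha$, such that the following holds for $n^{-1/2}\le\varepsilon\le\varepsilon_0$ and $0\le j\le d-1$.*

(i) *If $R_n(w)\le\varepsilon$, then $f_j\ge c\,(n/\sqrt\varepsilon)^{d-1}$ for all generic data.*

(ii) *There are weights with $R_n(w)\le C\varepsilon$ such that $Ef_j\le C'(n/\sqrt\varepsilon)^{d-1}$ for samples from any bounded density on the unit ball. The constant $C'$ depends only on $d$ and the bound on the density. As $\alpha$ varies, these weights define regions that satisfy* **T1** *to* **T7**.

Proof: Let $r_w$ be the piecewise linear function with $r_w(k/n)=w_1+\dots+w_k$, $k=0,\dots,n$. It is convex and increasing, and its slope changes exactly at the points $k/n$ with $k\in J$.

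(i) Fix a unit vector $p$. Let $X$ equal $0$ with probability $t$, and $p$ otherwise. The number $K$ of zeros in the sample is binomial with parameters $n$ and $t$. In direction $p$, the two support functions are $1-r_w(K/n)$ and $1-r(t)$. Hence $E|r_w(K/n)-r(t)|\le\varepsilon$.

For $t\le3/4$, convexity gives $|r_w(s)-r_w(t)|\le4|s-t|$ for all $s\in[0,1]$. Consequently,
$$|r_w(t)-r(t)|\le\varepsilon+4E|K/n-t|\le\varepsilon+2n^{-1/2}\le3\varepsilon.$$
Let $\gamma>0$ be the minimum of $r''$ on $[1/4,3/4]$. If $r_w$ is affine on $[t-\eta,t+\eta]\subset[1/4,3/4]$, then
$$\gamma\eta^2\le r(t-\eta)-2r(t)+r(t+\eta)\le12\varepsilon.$$
So every open subinterval of $[1/4,3/4]$ of length $8\sqrt{\varepsilon/\gamma}$ contains a point $k/n$ with $k\in J$. If $\varepsilon\le\gamma/256$, there are at least $\sqrt{\gamma/\varepsilon}/32$ disjoint intervals of this kind. The corresponding jumps have $\kappa(k)\ge n/4$, whence
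$$\Lambda\ge\frac n{128}\sqrt{\gamma/\varepsilon}.$$
Now (i) follows from (7).

(ii) Put $m=\lfloor\varepsilon^{-1/2}\rfloor$, so that $m\ge2$ and $m^2\le n$. Let $r_w$ be the linear interpolant of $r$ at the knots
$$t_i=\frac1n\Big\lceil\frac{ni^2}{m^2}\Big\rceil,\qquad i=0,\dots,m,$$
and set $w_j=r_w(j/n)-r_w((j-1)/n)$. The knots do not depend on $\alpha$. Thus $r_w$ is convex in $t$, and increasing and continuous in $\alpha$. The postulates **T1** to **T7** follow from Theorem 1 and Propositions 6 to 8 of Dyckerhoff and Mosler (2011).

On $[0,t_1]$ the interpolation error is at most $r(t_1)\le t_1\le2/m^2$. For $i\ge1$, the interval $[t_i,t_{i+1}]$ has length at most $4i/m^2$, and on it $r''(t)\le\beta^2/t\le\beta^2m^2/i^2$. Therefore
$$\|r_w-r\|_\infty\le2\beta^2/m^2\le8\beta^2\varepsilon.$$
Let $F_p$ be the distribution function of $p'X$, and $F_{p,n}$ its empirical version. The two support functions are
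$$1-\int_{-1}^1r(F_p(t))\,dt\qquad\text{and}\qquad 1-\int_{-1}^1r_w(F_{p,n}(t))\,dt.$$
Since $r$ has Lipschitz constant $\beta$, the Hausdorff distance is at most
$$2\|r_w-r\|_\infty+2\beta\sup_{p,t}|F_{p,n}(t)-F_p(t)|.$$
Halfspaces have Vapnik–Chervonenkis dimension $d+1$. So the expectation of the supremum is at most an absolute constant times $\sqrt{(d+1)/n}$ (Vershynin, 2018, Section 8.3). This proves $R_n(w)\le C\varepsilon$.

Finally, $|J|<m$, so there are at most $(2dm)^{d-1}$ admissible patterns. Proposition 4(ii), (1) and (2) give $Ef_j\le C'(mn)^{d-1}$. □

Taking $\varepsilon$ to be a multiple of $n^{-1/2}$ yields the case of main interest.

**Corollary 1 (Root-$n$ accuracy).** *Fix $d\ge2$ and $0<\alpha<1$. Every sequence of weights with $R_n(w)=O(n^{-1/2})$ produces at least order $n^{5(d-1)/4}$ extreme points and facets on all generic data. Some such sequence attains this order in expectation for every bounded density on the unit ball.*

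## 7 Conclusions

In fixed dimension, the least size of a WMT region of generic data is governed by the single number $\Lambda$. Every algorithm that lists the extreme points or the facets needs at least order $\Lambda^{d-1}$ steps on every generic input. For the CECH* regions, coarser weights reduce the exponent of $n$ from $2(d-1)$ to $5(d-1)/4$ in the sense of Corollary 1, while keeping all seven postulates and uniform root-$n$ accuracy. No weights with this accuracy reduce it further.

The bounds concern explicit lists of faces. They do not restrict implicit descriptions, such as the evaluation of the support function. Two questions remain open here. The first is to determine the least number of extreme points within a factor exponential in $d$, as (6) does for facets. The second is whether, for $d\ge3$, general position suffices for (7) with arbitrary weights.

## References

Aichholzer, O., García, J., Orden, D. and Ramos, P. (2009). New results on lower bounds for the number of $(\le k)$-facets. *European Journal of Combinatorics* **30**, 1568–1574.

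Avvakumov, S., Balitskiy, A., Hubard, A. and Karasev, R. (2021). Systolic inequalities for the number of vertices. arXiv:2106.10429.

Bárány, I., Hug, D., Reitzner, M. and Schneider, R. (2017). Random points in halfspheres. *Random Structures and Algorithms* **50**, 3–22.

Bárány, I. and Steiger, W. (1994). On the expected number of $k$-sets. *Discrete and Computational Geometry* **11**, 243–263.

Bazovkin, P. and Mosler, K. (2012). An exact algorithm for weighted-mean trimmed regions in any dimension. *Journal of Statistical Software* **47**(13).

Beck, J. (1983). On the lattice property of the plane and some problems of Dirac, Motzkin and Erdős in combinatorial geometry. *Combinatorica* **3**, 281–297.

Broder, A. Z., Charikar, M., Frieze, A. M. and Mitzenmacher, M. (2000). Min-wise independent permutations. *Journal of Computer and System Sciences* **60**, 630–659.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry* **4**, 387–421.

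Cover, T. M. (1967). The number of linearly inducible orderings of points in $d$-space. *SIAM Journal on Applied Mathematics* **15**, 434–439.

Dyckerhoff, R. and Mosler, K. (2011). Weighted-mean trimming of multivariate data. *Journal of Multivariate Analysis* **102**, 405–421.

Guth, L. (2010). Systolic inequalities and minimal hypersurfaces. *Geometric and Functional Analysis* **19**, 1688–1692.

King, J. (2011). Generating $k$-facets by induction on the dimension. arXiv:1112.1562.

Lovász, L., Vesztergombi, K., Wagner, U. and Welzl, E. (2004). Convex quadrilaterals and $k$-sets. In J. Pach, ed., *Towards a Theory of Geometric Graphs*, 139–148. American Mathematical Society.

Padrol, A. and Philippe, E. (2022). Sweeps, polytopes, oriented matroids, and allowable graphs of permutations. arXiv:2102.06134.

Papasoglu, P. (2020). Uryson width and volume. *Geometric and Functional Analysis* **30**, 574–587.

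Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press, Cambridge.

## Appendix

We prove Proposition 4 by a change of variables of Blaschke–Petkantschin type for parallel hyperplanes. For a single hyperplane, calculations of this kind are standard; compare Bárány and Steiger (1994).

Let $X$ have density $g$, and let $g_p$ and $F_p$ be the density and the distribution function of $p'X$. Let the runs of $T$, in increasing order, have lengths $s_1,\dots,s_q$. Let $\ell_0,\dots,\ell_q$ be the numbers of untied ranks below, between and above the $q$ blocks. Put
$$n_0=q+\sum_{i=0}^q\ell_i=n-d+1.$$
Among $n_0$ independent uniform variables on $(0,1)$, let $U_i$ be the one of rank $\ell_0+\dots+\ell_{i-1}+i$, for $i=1,\dots,q$.

**Lemma 2.** *For $p\in S^{d-1}$ put $t_i=F_p^{-1}(U_i)$. Given these values, let $z_{ij}\in p^\perp$, $0\le j\le s_i$, be independent, with the conditional law of $X-t_ip$ given $p'X=t_i$. Let $\Delta$ be the absolute determinant, in $p^\perp$, of the $d-1$ vectors $z_{ij}-z_{i0}$, $j\ge1$. Then, with $dp$ denoting surface measure,*
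$$E\,\nu(T)=\frac{n!}{n_0!\prod_i(s_i+1)!}\int_{S^{d-1}}E\Big[\Delta\prod_{i=1}^q g_p(t_i)^{s_i}\Big]\,dp.\tag{8}$$

Proof: The indices can be assigned to the blocks and to the groups of untied ranks in $n!/(\prod_i(s_i+1)!\prod_i\ell_i!)$ ways. Fix one assignment, and write the points of block $i$ as $x_{ij}=t_ip+z_{ij}$ with $z_{ij}\in p^\perp$.

To compute the Jacobian of this parameterization, move $p$ by $dp\in p^\perp$ and rotate $p^\perp$ along with it. Then
$$dx_{ij}=(dz_{ij}+t_i\,dp)+(dt_i-z_{ij}'\,dp)\,p.$$
The matrix of this differential is block triangular, with an identity block for the $z_{ij}$. In the remaining block, subtract row $(i,0)$ from the rows $(i,j)$, $j\ge1$. This shows that the Jacobian is $\Delta$.

Put $u_i=F_p(t_i)$, $u_0=0$ and $u_{q+1}=1$. By the area formula, the expected number of directions that realize the assignment is
$$\int_{S^{d-1}}\int_{t_1<\dots<t_q}\prod_{i=0}^q(u_{i+1}-u_i)^{\ell_i}\int\Delta\prod_{i,j}g(t_ip+z_{ij})\,dz\,dt\,dp.$$
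The inner integral equals $\prod_ig_p(t_i)^{s_i+1}$ times the conditional expectation of $\Delta$. Substitute $du_i=g_p(t_i)\,dt_i$. Since $(U_1,\dots,U_q)$ has density $n_0!\prod_i(u_{i+1}-u_i)^{\ell_i}/\ell_i!$, formula (8) follows. □

**Lemma 3.** *It holds that*
$$E\prod_{i=1}^q\min(U_i,1-U_i)^{s_i}\le\frac{n_0!}{n!}\prod_{k\in T}\kappa(k).$$

Proof: For $k\in T$, let $i(k)$ be the number of its run, and let $V_k$ be a further independent uniform variable. The left side is at most the probability that
$$V_k<U_{i(k)}\text{ for all }k\in T,\ k\le n/2,\qquad V_k>U_{i(k)}\text{ for all }k\in T,\ k>n/2.$$
Add the $V_k$ to the $n_0$ original variables one at a time. Start with $k\le n/2$ in increasing order, and continue with $k>n/2$ in decreasing order. Given the relative order of the variables already present, a new variable falls into each gap with equal probability.

Suppose the earlier conditions are met when $V_k$ is added. If $k\le n/2$, exactly $k-1$ variables lie below $U_{i(k)}$. If $k>n/2$, exactly $n-k-1$ lie above it. In both cases $\kappa(k)$ gaps are favorable. The total numbers of gaps are successively $n_0+1,\dots,n$, which proves the lemma. □

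Proof of Proposition 4: In case (ii), $\Delta\le2^{d-1}$, and $g_p$ is bounded in terms of $d$ and $\sup g$. Since $n!/n_0!\le n^{d-1}$, the assertion follows from (8).

In case (i), $g_p(t)=1/(\pi(1+t^2))$. With $u=F_p(t)$ we have
$$g_p(t)\sqrt{1+t^2}=\frac{\sin\pi u}{\pi}\le\min(u,1-u).\tag{9}$$
The conditional density of $z_{ij}$ is proportional to $(1+t_i^2+\|z\|^2)^{-(d+1)/2}$. Hence $z_{ij}$ is distributed as $\sqrt{1+t_i^2}\,G/\chi$, where $G$ is standard normal in $p^\perp$ and $\chi^2$ is an independent chi-square variable with two degrees of freedom. Note that $E\chi^{-1}=\sqrt{\pi/2}$.

By multilinearity, the determinant in $\Delta$ is a signed sum of $\prod_i(s_i+1)$ determinants. Each of them is formed by the $z_{ij}$ with one point of every block omitted. A standard normal square matrix of order $d-1$ has expected absolute determinant $2^{(d-1)/2}\Gamma(d/2)/\sqrt\pi$. Therefore
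$$E[\Delta\mid t_1,\dots,t_q]\le\pi^{d/2-1}\Gamma(d/2)\prod_{i=1}^q(s_i+1)(1+t_i^2)^{s_i/2}.$$
Insert this bound and (9) into (8). The sphere has area $2\pi^{d/2}/\Gamma(d/2)$, so
$$E\,\nu(T)\le\frac{2\pi^{d-1}}{\prod_is_i!}\,\frac{n!}{n_0!}\,E\prod_{i=1}^q\min(U_i,1-U_i)^{s_i}.$$
By Lemma 3, the right side is at most $2\pi^{d-1}\mu(T)$. □
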